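# Isolation in State-dependent Priority Scheduling for Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** — State-dependent priority scheduling lets many networked control systems (NCS) share a network, but it trusts every sensor to state its priority honestly. We determine what can be guaranteed to a loop when all other sensors may misbehave and collude. We assume linear Gaussian plants, predictive controllers, synchronous sampling, reliable acknowledgments, trusted ingress shapers, and long-run average quadratic cost. A known directed *exposure graph* records which sensors may learn which current disturbances. For every such graph, the costs that can be guaranteed are, up to an arbitrarily small error, exactly those achievable with honest sensors under the worst disturbance correlation that the graph permits. Isolation is free for all plants and networks if and only if the graph is acyclic. For $N$ identical nondegenerate scalar loops on a link that carries a fixed fraction of them per step, it is asymptotically free if and only if the graph of pairs that are not mutually exposed has Lovász number $o(N)$. Under full exposure, round robin is optimal for such loops. The mechanism behind the Lovász criterion works for arbitrary plants and multi-hop networks with enough spare capacity, and needs no plant model in the network.

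***Index terms*** — networked control systems; scheduling; traffic isolation; Lovász number

## I. Introduction

Control loops that share a network benefit from transmitting when their state calls for it. For a noisy integrator, threshold sampling gives one third of the error variance of periodic sampling at the same mean rate [2]. Many schedulers exploit this effect, from maximum-error-first arbitration [3] to schemes based on prices and bids [4], [5].

Carabelli, Blind, Dürr and Rothermel [1] showed how to do so in IP networks. Each sensor computes a priority from its own state, and a stateless queue forwards the $q$ most urgent packets. As they point out, this gives up the isolation that a static schedule provides: an inflated priority in one loop can destabilize another. They suggest traffic shaping as a remedy and leave its analysis open, together with the extension to multi-hop routes. The difficulty is that attackers can respect their rate limits and still spend their packets just when the victim needs the link.

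Related questions have been studied for repeated allocation without money. Jackson and Sonnenschein [6] impose quotas on reports, and Escobar and Toikka [7] test Markovian reports and replace those that fail. Csóka et al. [8] charge each agent for the effect of its report on the expected utilities of the others, which protects an honest agent against any coalition. Csóka [9] removes the need for a known prior, and Lin et al. [10] estimate such charges by simulation for queued jobs. Fikioris et al. [11] show that the guarantee of max-min fair sharing deteriorates when demands are predictable.

These guarantees rely on the victim's current information being hidden from the other agents. In a control network this often fails, because neighbouring plants feel the same disturbance and sensors share gateways. In addition, the cost of an unstable plant is unbounded.

In this paper, we describe such leaks by a known directed graph and obtain the following results for the linear Gaussian model of Sec. II.

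1. For every graph, protection against arbitrary sensors is equivalent to robustness against an explicit class of correlated disturbances (Thm. 1). It is free for all plants and networks exactly when the graph is acyclic (Cor. 1).
2. A loop can be guaranteed nearly the cost of event-triggered control on a private link, although the network knows only its mean rate. A semidefinite program gives the spare capacity that suffices (Thm. 2).
3. For many identical nondegenerate scalar loops on one link, the price of isolation vanishes exactly when a Lovász number is $o(N)$ (Thm. 3). Under full exposure the whole benefit of state-dependent scheduling is lost (Thm. 4).

The use of accounts and suspension comes from [7]–[9]. For the empty graph, Thm. 1 is essentially their result adapted to unstable plants. Our contribution is the treatment of all other graphs, with matching converses. Duality over couplings appears in robust screening [12], the graph parameters come from [13], [14], and monotone comparison of scalar errors is standard in remote estimation, see, e.g., [15].

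Sec. II presents the model and Sec. III the problem. Sec. IV treats arbitrary schedulers and Sec. V rate contracts. Sec. VI evaluates the price of isolation analytically, and Sec. VII discusses the limits of the results.

## II. System Model

### A. Control System Model

There are $N$ synchronously sampled loops. We use the plant and predictive controller of [1] and add disturbances $w^i_k\sim\mathcal N(0,W^i)$:

$$
\begin{aligned}
x^i_{k+1}&=A^ix^i_k+B^iu^i_k+w^i_{k+1},\qquad u^i_k=-K^i\hat x^i_k,\\
\hat x^i_{k+1}&=A^i\big(\theta^i_kx^i_k+(1-\theta^i_k)\hat x^i_k\big)+B^iu^i_k .
\end{aligned}
$$

Here $x^i_0=\hat x^i_0=0$, and $\theta^i_k\in\{0,1\}$ indicates delivery of the sample $x^i_k$. The error $e^i_k=x^i_k-\hat x^i_k$ and the stage cost satisfy

$$
e^i_{k+1}=(1-\theta^i_k)A^ie^i_k+w^i_{k+1},\qquad c^i_k=e_k^{i\top}\Gamma^ie^i_k, \tag{1}
$$

with any $\Gamma^i\succeq0$. The plants may differ and may be unstable. For the LQR gain with input weight $R$ and Riccati matrix $P$, one takes $\Gamma=K^\top(R+B^\top PB)K$. The average LQR cost of a mean-square bounded loop is then $\operatorname{tr}(PW)$ plus the average of $\mathbb Ec_k$.

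Deliveries are acknowledged before the next step, so sensor $i$ knows $w^i_k$ at step $k$.

### B. Network Model

Link $\ell$ is used by a set $I_\ell$ of loops and has capacity $q_\ell\ge1$. In each step it forwards up to $q_\ell$ packets, smallest priority value first with ties broken by index, and drops the rest. Every route visits links in increasing order and is traversed within one step.

A set $S$ of loops is *feasible* if $|S\cap I_\ell|\le q_\ell$ for all $\ell$. If the packets with priority value at most $v$ form a feasible set, they are all delivered.

We fix a partition of the loops into $m$ feasible, possibly empty, groups. *Round robin* serves the groups cyclically, and $m$ consecutive steps of it form a *sweep*. By convention, operation always begins with one sweep, which initializes the controllers.

### C. Shaper and Exposure Model

Step $k$ has three stages.

1. Sensor $i$ obtains its *fresh data* $\zeta^i_k$, consisting of $w^i_k$ and an independent uniform random number.
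2. Each sensor hands its sample and a message to a trusted shaper at the network ingress. Missing or malformed input is replaced by a default.
3. The trusted side draws random numbers $\xi_k$, independent of everything so far. It then decides which packets enter the network, and with which priorities.

A *mechanism* consists of the trusted rules and a protocol for each sensor, which prescribes its messages from its own observations. All rules are Borel. The filtration $\mathcal F_k$ contains everything up to the end of step $k$.

The *exposure graph* $G$ has an arc $i\to j$, $j\ne i$, if sensor $j$ may learn something about $\zeta^i_k$ before writing its message of step $k$. Let
$$\mathcal U_i=\{j\ne i:\ i\not\to j\}.$$
Loop $i$ is *compliant* in a run if its sensor follows the protocol and, given $\mathcal F_{k-1}$, the data $\zeta^i_k$ have their nominal law and are independent of the collection of step-$k$ messages from $\mathcal U_i$.

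Nothing else is assumed about the other sensors. They may collude and may know the entire past, including all earlier states of loop $i$.

## III. Problem Statement

A mechanism *guarantees* $J=(J^1,\dots,J^N)\in\mathbb R^N$ if, for every $i$,

$$
\limsup_{T\to\infty}\ \sup\ \frac1T\sum_{k=1}^T\mathbb Ec^i_k\le J^i, \tag{2}
$$

where the supremum is over all runs in which loop $i$ is compliant.

We compare this with cooperative operation. A *scheduler* selects the delivered feasible set from the true disturbances $w_1,\dots,w_k$ of all loops and from $\xi_1,\dots,\xi_k$. It is a *priority scheduler* if this set results from priorities that each loop computes from its own disturbances, its own acknowledgments, and the random numbers. The scheduler of [1] is an example.

Disturbances are *$G$-admissible* if, given $\mathcal F_{k-1}$, each $w^i_k$ has law $\mathcal N(0,W^i)$ and is independent of $(w^j_k)_{j\in\mathcal U_i}$. A scheduler *achieves $J$ under $G$* if (2) holds with the supremum taken over $G$-admissible disturbances. For the empty graph, this is the usual performance under independent disturbances.

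Our goal is to find all vectors that can be guaranteed. We call isolation *free* if every vector achievable under independent disturbances can be guaranteed up to an arbitrarily small error.

## IV. Isolation for an Arbitrary Scheduler

Fix a scheduler that achieves $J$ under $G$, and fix $\varepsilon>0$. We turn the scheduler into a mechanism in three steps.

### A. Accounts

Time is divided into frames. After frame $\nu$, an auditor outside the forwarding path assigns to each loop $j$ a charge $Z^j_\nu\in[-\bar z,\bar z]^d$. The *balance* of $j$ is the sum of its charges over the frames in which it was not suspended. Loop $j$ is *suspended* in frame $\nu$ if, at the start of that frame, some coordinate of its balance exceeds
$$b_\nu=2\bar z\sqrt{\nu\ln(\nu+1)}.$$
A charge is *fair* if each coordinate has nonpositive mean given the start of its frame.

**Lemma 1.** *Suppose that the charges of suspended loops are fair. Then, for every $j$ and coordinatewise,*
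$$\mathbb E\sum_{\nu=1}^TZ^j_\nu\le b_T+\bar z=o(T).$$
*If all charges of a loop are fair, the expected total number of frames in which it is suspended is at most $d$.*

*Proof.* By induction, the balance after frame $T$ is at most $b_T+\bar z$. The remaining charges have nonpositive mean, which gives the first claim.

If all charges are fair, each coordinate of the balance is a supermartingale with increments bounded by $\bar z$. By the Azuma–Hoeffding inequality, suspension in frame $\nu$ has probability at most $d\exp(-b_\nu^2/(2\nu\bar z^2))=d(\nu+1)^{-2}$. These numbers sum to less than $d$. ∎

### B. Frames and Reports

Let the frame length $H$ be a large multiple of $m$. In each frame we restart the scheduler, run it up to a random step $L$, and use round robin afterwards. The step $L$ is uniform on the $h=\lfloor\sqrt H\rfloor$ consecutive integers ending at $H-m$. It is generated by an independent, suitably biased coin at the end of each step, so it is not revealed in advance.

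Each frame begins and ends with a sweep. Hence the expected cost of a compliant loop in the first $m$ steps is at most a constant $C_1$ independent of $H$. Its cost in the remaining steps is a quadratic form $C^i(w^i,\theta^i)$ in its disturbances of this frame, determined by its delivery pattern in this frame.

**Lemma 2.** *For all large $H$ the following holds. If the disturbances of a frame are generated step by step from its history, with $G$-admissible conditional laws, then $\mathbb EC^i\le H(J^i+\varepsilon)$ for all $i$.*

*Proof.* Drop the index $i$, let $n$ be the state dimension, and put $k_0=L-n+1$. We claim that

$$
\sum_{k=L+1}^Hc_k\le C_2\Big(\sum_{k=k_0}^Lc_k+\sum_{k=k_0}^H|w_k|^2\Big), \tag{3}
$$

with $C_2$ independent of $H$. After $L$, the loop is served every $m$ steps. It therefore suffices to bound $|\Gamma^{1/2}A^se_L|^2$ for $1\le s\le m$.

If the loop is served in $[k_0,L-1]$, then $e_L$ is one of finitely many linear functions of $w_{k_0+1},\dots,w_L$. Otherwise $e_k-A^{k-k_0}e_{k_0}$ is such a function for $k_0\le k\le L$. By the Cayley–Hamilton theorem, $\Gamma^{1/2}A^{s+n-1}e_{k_0}$ is a fixed linear combination of the vectors $\Gamma^{1/2}A^le_{k_0}$, $0\le l<n$. This proves (3).

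Now generate disturbances by the same rules as if no coin ever called a stop. This is an admissible run of the original scheduler, so its expected cost over $H$ steps is at most $H(J+\varepsilon/2)$ for large $H$. Stopping it at an independent copy of $L$ reproduces the law of the actual frame up to $L$. Each step lies in $[k_0,L]$ with probability at most $n/h$. Thus (3) has expectation $O(H/h+h)=o(H)$, uniformly over the rules. ∎

We fix such an $H$ with $C_1+\varepsilon\le\varepsilon H$.

Next, partition each disturbance space into finitely many cells with positive probabilities $p^j(\cdot)$. The protocol asks sensor $j$ to report the cell $y^j_k$ that contains $w^j_k$. If $j$ is suspended, its shaper draws $y^j_k$ from $p^j$ instead. In both cases the shaper draws $\tilde w^j_k$ from $\mathcal N(0,W^j)$ conditioned on that cell, and the scheduler is run on $\tilde w$. Define the score
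$$F^i=\min\{C^i(\tilde w^i,\theta^i),\kappa\}.$$

For a compliant loop that is not suspended, $\tilde w^i$ and $w^i$ have the same law. Fine partitions make $\mathbb E|w^i-\tilde w^i|^2$ arbitrarily small. There are finitely many delivery patterns, so we can choose the partitions and $\kappa$ such that

$$
\mathbb E\max_\theta\big|C^i(w^i,\theta)-\min\{C^i(\tilde w^i,\theta),\kappa\}\big|\le\varepsilon. \tag{4}
$$

### C. Charges

Let $\mathcal Z^j$ be the space of functions of $y=(y^1,\dots,y^N)$ that depend only on $y^j$ and $y^{\mathcal U_j}$, and that have mean zero over $y^j\sim p^j$ for each fixed $y^{\mathcal U_j}$. A law $\pi$ gives mean zero to all of $\mathcal Z^j$ exactly when $y^j$ has law $p^j$ and is independent of $y^{\mathcal U_j}$.

Let $\Pi$ be the polytope of laws with this property for every $j$, and let $\mathcal Z=\sum_j\mathcal Z^j$. The product law belongs to $\Pi$. For every function $f$, linear programming duality gives

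$$
\max_{\pi\in\Pi}\mathbb E_\pi f=\min_{z\in\mathcal Z}\max_y\big(f(y)-z(y)\big). \tag{5}
$$

Fix $i$. The score $F^i$ is a function of the frame history $(y_1,\xi_1,\dots,y_H,\xi_H)$. Starting from $V_H=F^i$, define backwards
$$\bar V_k=\mathbb E_{\xi_k}V_k,\qquad V_{k-1}=\max_{\pi\in\Pi}\mathbb E_{y_k\sim\pi}\bar V_k .$$
By (5), for each history up to step $k-1$ there is $z_k\in\mathcal Z$ with $\bar V_k\le V_{k-1}+z_k(y_k)$. We take the solution of least Euclidean norm, which is Borel in the history.

We have $z_k\ge-\kappa$, and $z_k$ has mean zero under the product law, which has full support. Hence $z_k$ is uniformly bounded. A fixed linear map splits it into uniformly bounded parts $z^{ji}_k\in\mathcal Z^j$. Telescoping yields, for all reports,

$$
F^i\le V_0+\sum_jZ^{ji}+\sum_k(V_k-\bar V_k),\qquad Z^{ji}=\sum_kz^{ji}_k(y_k). \tag{6}
$$

The sum of the terms $V_k-\bar V_k$ has mean zero in every run, because $\xi_k$ is drawn after the messages.

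The number $V_0$ is the expected score when each $y_k$ is drawn from the first maximizing vertex of $\Pi$. The resulting $\tilde w$ is $G$-admissible, so Lemma 2 gives $V_0\le H(J^i+\varepsilon)$.

We charge loop $j$ the vector $(Z^{j1},\dots,Z^{jN})$. This completes the mechanism.

**Theorem 1.** *Consider any plants, network and exposure graph $G$ as in Sec. II.*

*(a) If a mechanism guarantees $J$, then some scheduler achieves $J$ under $G$.*

*(b) If a scheduler achieves $J$ under $G$, then for every $\varepsilon>0$ a mechanism guarantees $J+2\varepsilon\mathbf 1$ and serves every loop at bounded intervals. For a priority scheduler, each shaper needs only its own loop's messages and acknowledgments, the random numbers, and one suspension bit per frame.*

*Proof.* (a) When all sensors follow the protocol, the mechanism is a scheduler whose random numbers include those of the sensors. Under $G$-admissible disturbances every loop is compliant, so (2) applies to all of them.

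(b) If $j$ is compliant or suspended, then, given the past, $y^j_k$ has law $p^j$ and is independent of $y^{\mathcal U_j}_k$. Its charge therefore has mean zero. By Lemma 1 and (6), the expected sum of $F^i$ over $T$ frames is at most $TH(J^i+\varepsilon)+o(T)$, uniformly over runs.

Let $i$ be compliant. In a frame in which it is not suspended, its expected cost exceeds its expected score by at most $C_1+\varepsilon\le\varepsilon H$, by (4). Suspension is decided before a frame starts, so a suspended frame costs at most $C_1+\mathbb E\max_\theta C^i(w^i,\theta)$ in conditional mean. By Lemma 1, the expected number of such frames is at most $N$. Dividing by $TH$ gives (2). The other claims hold by construction. ∎

### D. Acyclic Graphs

**Corollary 1.** *Isolation is free for all plants and networks if and only if $G$ has no directed cycle.*

*Proof.* If $G$ is acyclic, number the loops so that $i\to j$ implies $i<j$. Then $\mathcal U_i\supseteq\{1,\dots,i-1\}$. Admissible disturbances are therefore independent, and Thm. 1(b) applies.

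Conversely, let $\mathcal C$ be the vertex set of a directed cycle. Take one link with $q=1$ and identical loops with
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad W=\Gamma=I .$$
Let $X_j$ be the squared second coordinate of $w^j_k$. By (1),
$$\mathbb E\sum_jc^j_{k+1}=2N+\mathbb E\sum_j(1-\theta^j_k)X_j\ge3N-\mathbb E\max_jX_j,$$
with equality if the largest $X_j$ is served.

Give the quantiles $\omega_j$ of the $X_j$ the joint density $1+\prod_{j\in\mathcal C}(1-2\omega_j)$ on $[0,1]^N$, and keep all signs and first coordinates independent. Omitting any one member of $\mathcal C$ leaves independent variables. Each $i\in\mathcal C$ has its successor outside $\mathcal U_i$, and each loop outside $\mathcal C$ is independent of all others. So this law is admissible. For $0<s<1$,
$$\mathbb P(\max_j\omega_j\le s)=s^N+s^{N-|\mathcal C|}(s-s^2)^{|\mathcal C|}>s^N .$$
Thus $\mathbb E\max_jX_j$ is strictly smaller than under independence. By Thm. 1(a), isolation is not free. ∎

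## V. Isolation by Rate Contracts

The auditor of Sec. IV needs all plant models and solves a large dynamic program. We now give an explicit mechanism that needs neither.

### A. Triggers

A *trigger of period $M$* is a transmission rule for a loop on a private link. It works in cycles of $M$ steps, each starting just after a transmission. It decides causally from the fresh data of the current cycle, and always transmits in the last step. Its *rate* and *cost* are the expected number of transmissions and the expected cost of a cycle, divided by $M$.

Each loop $j$ contracts a rate $r_j\ge1/m$ and chooses any trigger with rate at most $r_j$. We assume that the spare capacities
$$s_\ell=q_\ell-\sum_{j\in I_\ell}r_j$$
are positive.

### B. A Graph Parameter

Call a pair of distinct loops *mutual* if both arcs between them are present. Let $\mathcal K$ be the cone of positive semidefinite $N\times N$ matrices whose off-diagonal entries vanish on all other pairs. Define

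$$
\sigma(G)^2=\max_{\Sigma\in\mathcal K,\ \Sigma_{jj}=1}\mathbf 1^\top\Sigma\mathbf 1,\qquad
\vartheta(G)=\max_{X\in\mathcal K,\ \operatorname{tr}X=1}\mathbf 1^\top X\mathbf 1. \tag{7}
$$

Thus $\vartheta(G)$ is the Lovász number [13] of the graph of non-mutual pairs. The number $\sigma(G)$ is the greatest length of a sum of $N$ unit vectors that are orthogonal on those pairs, cf. [14]. The two are related by

$$
\vartheta\le\sigma\le\sqrt{N\vartheta}. \tag{8}
$$

The upper bound follows by taking $X=\Sigma/N$. For the lower bound, write an optimal $X$ as the Gram matrix of vectors $a_j$. Normalize them, replacing zero vectors by new orthogonal directions. Choose signs so that their components $\beta_j$ along $\sum_ja_j$ are nonnegative. Then $\sqrt\vartheta\le\sum_j|a_j|\beta_j\le(\sum_j\beta_j^2)^{1/2}$, and so $\sigma\ge\sum_j\beta_j\ge\sum_j\beta_j^2\ge\vartheta$.

Let $\sigma_\ell$ be the value of $\sigma$ for the subgraph induced on $I_\ell$. Its program is strictly feasible, so the dual optimum is attained. This gives numbers $\lambda_j$ with sum $\sigma_\ell^2$ and a symmetric matrix $Y$, supported on non-mutual pairs, such that $\mathbf 1\mathbf 1^\top\preceq\operatorname{diag}(\lambda)+Y$. In particular $\lambda_j\ge1$.

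For a non-mutual pair $\{j,j'\}$ we have $j'\in\mathcal U_j$ or $j\in\mathcal U_{j'}$. We move the whole coefficient of the pair to such a position. This yields a matrix $Y^\ell$ with $Y^\ell_{jj'}=0$ unless $j'\in\mathcal U_j$, and

$$
\Big(\sum_{j\in I_\ell}\Delta^j\Big)^2\le\sigma_\ell^2+\sum_{j,j'\in I_\ell}Y^\ell_{jj'}\Delta^j\Delta^{j'}\quad\text{whenever all }|\Delta^j|\le1. \tag{9}
$$

Put $\delta=\sum_\ell\sigma_\ell^2/s_\ell^2$ and $H=m\lceil\delta^{-1/4}\rceil$.

### C. Requests and Forecasts

A frame now consists of a sweep followed by *request steps* $1,\dots,H$. In request step $t$, sensor $j$ submits a request $\alpha^j_t\in\{0,1\}$, and requested packets get priority value 1. A loop that has lost a packet in the current frame also sends, with value 0, whenever round robin would serve it. Packets of value 0 form a feasible set and are always delivered.

Sensors also announce *forecasts* $f^j_k\in[0,1]^H$: one in the last sweep step ($k=0$), and one in each request step $k$. The shaper overwrites any entry that violates
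$$f^j_0(t)\le r_j,\qquad f^j_k(t)=\alpha^j_t\quad(t\le k).$$

The protocol is as follows. In request step 1, the sensor draws a phase uniformly from $\{1,\dots,M\}$. It makes its first request at that step and then runs its trigger as if every request were delivered. Its forecast $f^j_k(t)$ is the probability of $\alpha^j_t=1$ given its own fresh data in request steps $1,\dots,k$. As the phase varies, step $t$ falls on each position of the cycle at most once. Hence $f^j_0(t)\le r_j$, and nothing is overwritten.

For a suspended loop, the shaper requests every $m$th step, with a uniform phase drawn in request step 1. It sets $f^j_0(t)=1/m$, and $f^j_k(t)=\alpha^j_t$ for $k\ge1$.

Write
$$\Delta^j_k(t)=f^j_k(t)-f^j_{k-1}(t),\qquad D^\ell_k(t)=\sum_{j\in I_\ell}\big(f^j_k(t)-f^j_0(t)\big).$$
The charge of loop $j$ has two coordinates. One is $\sum_t\alpha^j_t-r_jH$. The other is

$$
Z^j=\sum_{\ell:\,j\in I_\ell}\frac1{s_\ell^2}\sum_{t,k=1}^H\Delta^j_k(t)\Big(2D^\ell_{k-1}(t)+\sum_{j'\in I_\ell}Y^\ell_{jj'}\Delta^{j'}_k(t)\Big). \tag{10}
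$$

Thus a loop pays for moving its forecast towards steps that are already crowded. It also answers for its correlation with sensors that should be unable to see it.

**Theorem 2.** *Let $r_j\ge1/m$, $s_\ell>0$ and $\delta\le1$. The trusted rules above depend only on the network, the graph and the rates, and have the following properties.*

*(a) A compliant loop whose trigger has rate at most $r_i$, period $M$ and cost $\bar J^i$ is served at least every $M+3m$ steps. It is guaranteed the cost*
$$\bar J^i+C\delta^{1/4},$$
*where $C$ depends only on $A^i,W^i,\Gamma^i,M$ and $m$.*

*(b) No loop $j$, compliant or not, obtains a long-run expected delivery rate above $r_j+5m^2\delta^{1/4}$.*

*Proof.* The charges are bounded. The bracket in (10) depends only on the past and on the current forecasts of loops in $\mathcal U_j$. If $j$ is compliant or suspended, $\Delta^j_k(t)$ has mean zero given these, and the expected number of its requests is at most $r_jH$. Its charge is therefore fair.

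Call a frame *congested* if the requests of some step are infeasible. In that case $D^\ell_H(t)>s_\ell$ for some $\ell$ and $t$. Expanding $D^\ell_k(t)^2-D^\ell_{k-1}(t)^2$, applying (9) and summing gives
$$\mathbb 1[\text{congested}]\le\sum_{\ell,t}\frac{D^\ell_H(t)^2}{s_\ell^2}\le H^2\delta+\sum_jZ^j .$$
By Lemma 1, the expected fraction of congested frames is at most $H^2\delta+o(1)$, uniformly over runs. In all other frames, no packet is lost.

(a) After any delivery, a new request or the end of the frame occurs within $M+2m$ steps. After a lost request or the end of a frame, the loop is served within $m$ steps. This proves the bound on the intervals. It follows that
$$c^i_k\le C_3\sum_{s=0}^{M+3m}|w^i_{k-s}|^2,$$
with $w^i_k=0$ for $k\le0$. Hence $\mathbb E(c^i_k)^2\le C_4^2$ in every run.

Consider a frame that is not congested and in which $i$ is not suspended. After the first request, the error equals that of the trigger on a private link. The private-link cost of these steps has mean at most $(H+M)\bar J^i$, and the preceding steps cost at most $(m+M)C_4$ in mean.

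The other frames have expected frequency at most $H^2\delta+o(1)$, by Lemma 1. By the Cauchy–Schwarz inequality, they add at most $C_4H\sqrt\delta+o(1)$ to the average cost. The guaranteed cost is therefore at most
$$\bar J^i+\frac{M\bar J^i+(m+M)C_4}{H}+C_4H\sqrt\delta .$$
Here $\bar J^i$ is bounded in terms of the plant and $M$, and $\delta^{-1/4}\le H\le2m\delta^{-1/4}$. This proves (a).

(b) The deliveries of a frame number at most $1+\sum_t\alpha^j_t+H\,\mathbb 1[\text{congested}]$. By Lemma 1, the rate is at most $r_j+1/H+H^2\delta\le r_j+5m^2\delta^{1/4}$. ∎

## VI. Evaluation

We now show that $\vartheta$ decides whether isolation is free in large systems. Throughout, $N$ identical loops share one link, and $J_N$ is the infimum of the costs that can be guaranteed to all loops simultaneously.

### A. Large Systems

Fix $0<r<1$, let $q=\lfloor rN\rfloor$ and $m=\lceil2/r\rceil$, and let $N$ be large. Let $J^*(r)$ be the infimum of the costs of triggers with rate at most $r$.

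Periodic triggers show that $J^*$ is finite. Two triggers can be repeated up to a common period and then mixed at random, so $J^*$ is convex. It is therefore continuous on $(0,1)$.

Under independent disturbances, no scheduler has average cost per loop below $J^*(r)$. To see this, follow a uniformly chosen loop for $M$ steps, treat the other disturbances as random numbers, and force a final transmission. The result is a trigger of rate at most $r+1/M$, and we let $M\to\infty$. In particular, $J_N\ge J^*(r)$.

**Theorem 3.** *Let $G_N$ be any sequence of exposure graphs on $N$ identical loops.*

*(a) For every plant, $\vartheta(G_N)=o(N)$ implies $J_N\to J^*(r)$.*

*(b) Let the plant be scalar with $A\Gamma W\ne0$. For every $c>0$ there is $\gamma>0$, depending only on $c$, $r$ and the plant, such that $\vartheta(G_N)\ge cN$ implies $J_N\ge J^*(r)+\gamma$.*

*For such scalar plants, $J_N\to J^*(r)$ therefore holds if and only if $\vartheta(G_N)=o(N)$.*

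*Proof of (a).* Given $\varepsilon>0$, choose $r'\in(r/2,r)$ and a trigger with rate at most $r'$ and cost at most $J^*(r)+\varepsilon$. By (8),
$$\delta\le\frac{N\vartheta(G_N)}{(\lfloor rN\rfloor-r'N)^2}\to0 .$$
Thm. 2 gives $\limsup J_N\le J^*(r)+\varepsilon$. ∎

*Proof of (b).* Scale so that $W=\Gamma=1$. By Thm. 1(a), it suffices to bound the cost of an arbitrary scheduler under suitable admissible disturbances.

*Step 1: the disturbances.* For $\rho\ge0$ and standard normal $w$, let $Q(\rho,\cdot)$ be the quantile function of $|\rho+w|$. This variable has density at most 1, and $Q$ is nondecreasing in $\rho$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

Let $\Sigma$ be optimal in (7). In each step, draw $g_k\sim\mathcal N(0,\Sigma)$ independently of the past and set

$$
|e^j_k|=Q\big(\rho^j_k,\Phi(g^j_k)\big),\qquad \rho^j_k=(1-\theta^j_{k-1})|Ae^j_{k-1}|. \tag{11}
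$$

Draw the signs independently, each from its conditional law given the modulus under $\mathcal N((1-\theta^j_{k-1})Ae^j_{k-1},1)$, and define $w^j_k$ by (1). Given the past, $w^j_k$ is standard normal. Moreover, $g^j_k$ is uncorrelated with the jointly Gaussian vector $g_k^{\mathcal U_j}$, and hence independent of it. So the disturbances are admissible.

*Step 2: comparison with a threshold rule.* Let $\iota$ be an independent uniform index, and put $R_k=|e^\iota_k|$ and $\bar c_k=\mathbb ER_k^2$. Choose $t_k$ with $\mathbb P(R_k>t_k)=r$. The density bound gives $t_k\ge1-r$. Define
$$\chi^j_k=\mathbb 1[|e^j_k|>t_k],\qquad \eta_k=\mathbb P(\chi^\iota_k\ne\theta^\iota_k).$$

Consider also a reference loop on a private link, with error $e'_k$ and expected cost $c'_k$. It transmits exactly when $|e'_k|$ lies in the top fraction $r$ of its distribution. Cutting it off after $M$ steps, as above, shows that the lower limit of its average cost is at least $J^*(r)$.

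We claim that $R_k$ stochastically dominates $|e'_k|$. For $k=1$ the laws agree. If the claim holds at $k$, then $\mathbb P(\theta^\iota_k=1)\le r$ gives, for $s\ge0$,
$$\mathbb P\big((1-\theta^\iota_k)R_k>s\big)\ge\big(\mathbb P(R_k>s)-r\big)^+\ge\mathbb P\big((1-\theta'_k)|e'_k|>s\big).$$
Monotonicity of $Q$ now gives the claim at $k+1$.

The middle term above is the tail probability of $(1-\chi^\iota_k)R_k$. Using this, (1), and $\mathbb E(\chi^\iota_k-\theta^\iota_k)\ge0$, we obtain

$$
\begin{aligned}
\bar c_{k+1}-c'_{k+1}&\ge A^2\,\mathbb E\big[(\chi^\iota_k-\theta^\iota_k)(R_k^2-t_k^2)\big]\\
&\ge A^2t_k\,\mathbb E\big[|R_k-t_k|\,\mathbb 1[\chi^\iota_k\ne\theta^\iota_k]\big]\ \ge\ \tfrac14A^2(1-r)\eta_k^2 .
\end{aligned}\tag{12}
$$

The last inequality follows from $\mathbb P(|R_k-t_k|\le s)\le2s$.

*Step 3: the link cannot follow the threshold rule.* Let $\bar\chi_k=\frac1N\sum_j\chi^j_k$, which has mean $r$. Let $\bar g_k=\sigma^{-1}\sum_jg^j_k$, which is standard normal. At most $rN$ loops are served, so

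$$
\eta_k\ge\mathbb E(\bar\chi_k-r)^+=\tfrac12\mathbb E|\bar\chi_k-r|\ge\tfrac12\operatorname{Var}\bar\chi_k\ge\tfrac12\big(\mathbb E[\bar\chi_k\bar g_k]\big)^2. \tag{13}
$$

Put $\beta_j=\mathbb E[g^j_k\bar g_k]\le1$. Changing the sign of row and column $j$ of $\Sigma$ preserves feasibility, so optimality gives $\beta_j\ge0$. Also $\sum_j\beta_j=\sigma\ge cN$, by (8).

By (11), $\chi^j_k=\mathbb 1[g^j_k>z(\rho^j_k,t_k)]$, where $z(\rho,t)=\Phi^{-1}(\mathbb P(|\rho+w|\le t))$. Hence
$$\mathbb E[\bar\chi_k\bar g_k]=\mathbb E\big[\beta_\iota\,\varphi(z(\rho^\iota_k,t_k))\big].$$

Let $\mu=2(J^*(r)+1)$, and suppose that $\bar c_k\le\mu$. Since $\mathbb E(\rho^\iota_k)^2=\bar c_k-1$, Markov's inequality gives
$$t_k\le\sqrt{\mu/r},\qquad \mathbb P\big(\rho^\iota_k>\sqrt{2\mu/c}\big)\le c/2 .$$
On the compact set $[0,\sqrt{2\mu/c}]\times[1-r,\sqrt{\mu/r}]$, the function $\varphi\circ z$ has a minimum $\varphi_0>0$. Therefore $\mathbb E[\bar\chi_k\bar g_k]\ge c\varphi_0/2$. By (13), the right side of (12) is then at least a constant $2\gamma_0>0$ that depends only on $c$, $r$ and $A$.

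Finally, suppose that the upper limit of the averages of $\bar c_k$ is below $J^*(r)+1$. Then $\bar c_k\le\mu$ for at least half of the steps of every long horizon. Averaging (12) shows that this upper limit is at least $J^*(r)+\gamma_0$. We take $\gamma=\min\{1,\gamma_0\}$. ∎

### B. Full Exposure

For the complete graph, the construction (11) gives the exact value at finite $N$.

**Theorem 4.** *Let $N=mq$ identical scalar loops share a link of capacity $q$, and let $G$ contain all arcs. Then round robin is optimal:*
$$J_N=\frac{\Gamma W}{m}\sum_{\tau=1}^m\sum_{s=0}^{\tau-1}A^{2s}.$$

*Proof.* Round robin guarantees this value. For the converse, the case $\Gamma W=0$ is trivial, so scale to $W=\Gamma=1$. Use (11) with $\Sigma=\mathbf 1\mathbf 1^\top$, so that all loops share one uniform quantile $\omega_k$.

Let $\tau^j_k\ge1$ be the time since the last delivery before step $k$, counting step 0 as a delivery. Then $|e^j_k|=\psi_k(\tau^j_k)$, where
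$$\psi_k(1)=Q(0,\omega_k),\qquad\psi_k(\tau+1)=Q\big(|A|\psi_{k-1}(\tau),\omega_k\big).$$
These functions do not depend on the schedule. By induction they are nondecreasing in $\tau$, and $\mathbb E\psi_k(\tau)^2=\sum_{s<\tau}A^{2s}$.

For $k>m$, at most $q$ loops have any given age $\tau\le m$. Hence $\sum_j(e^j_k)^2\ge q\sum_{\tau\le m}\psi_k(\tau)^2$ under every scheduler. Taking expectations and applying Thm. 1(a) completes the proof. ∎

### C. Examples

- If each loop has at most $s$ mutual partners, then $\sigma^2\le(s+1)N$. Spare capacity that is large compared with $\sqrt{(s+1)N}$ makes $\delta$ small, however many one-way leaks there are.
- If the loops form two halves, and each loop is exposed to the whole opposite half but not to its own, then $\sigma^2\le2N$. Isolation is asymptotically free, although half of all sensors see each loop.
- If $cN$ loops are all mutually exposed, for example behind one untrusted gateway, then $\vartheta\ge cN$. For the scalar plants of Thm. 3(b), a positive loss per loop remains under every mechanism.

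## VII. Summary and Discussion

We characterized the control performance that can be protected against colluding sensors, for every pattern of leakage of current data. Directed cycles decide whether protection is free for all plants and networks. The Lovász number decides whether it is asymptotically free for many identical scalar loops. Both mechanisms leave the stateless priority queues of [1] unchanged and apply to overlapping multi-hop routes.

The cost guarantees are long-run averages. We have not optimized constants or transients, and they can be very large for unstable plants. The mechanism of Thm. 1 establishes a limit and is not meant as a practical design. That of Thm. 2 is explicit, but it needs forecasts on the access link between sensor and shaper, which our model does not charge for. We have not tested it on hardware.

The necessity of the Lovász condition is proved for scalar plants only, and we do not determine the exact rate at which the loss vanishes. The exposure graph, or a graph containing it, must be known. Unsynchronized sampling and unreliable acknowledgments remain open.

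## References

[1] B. W. Carabelli, R. Blind, F. Dürr, and K. Rothermel, "State-dependent priority scheduling for networked control systems," *Proc. American Control Conf.*, 2017. arXiv:1703.08311.

[2] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE Conf. Decision and Control*, 2002.

[3] G. C. Walsh, H. Ye, and L. G. Bushnell, "Stability analysis of networked control systems," *IEEE Trans. Control Syst. Technol.*, vol. 10, 2002.

[4] A. Molin and S. Hirche, "Price-based adaptive scheduling in multi-loop control systems with resource constraints," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] Z. Hashemi and D. Maity, "Multi-agent event-triggered LQG control under shared communication constraints," arXiv:2609.21974, 2026.

[6] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, vol. 75, 2007.

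[7] J. F. Escobar and J. Toikka, "Efficiency in games with Markovian private information," *Econometrica*, vol. 81, 2013.

[8] E. Csóka, H. Liu, A. Rodivilov, and A. Teytelboym, "A collusion-proof efficient dynamic mechanism," working paper, 2024.

[9] E. Csóka, "Prior-free collusion-proof dynamic mechanisms," arXiv:2511.15727, 2025.

[10] D. X. Lin, C. Onyeze, G. Fikioris, S. Banerjee, and É. Tardos, "Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation," arXiv:2610.25067, 2026.

[11] G. Fikioris, S. Banerjee, and É. Tardos, "Beyond worst-case online allocation via dynamic max-min fairness," arXiv:2310.08881, 2023.

[12] G. Carroll, "Robustness and separation in multidimensional screening," *Econometrica*, vol. 85, 2017.

[13] L. Lovász, "On the Shannon capacity of a graph," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[14] I. Balla, S. Letzter, and B. Sudakov, "Orthonormal representations of $H$-free graphs," *Discrete Comput. Geom.*, vol. 64, 2020.

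[15] R. Singh, G. K. Kamath, and P. R. Kumar, "Optimal information updating based on value of information," arXiv:1908.01119, 2019.
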